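# Comparing Reinforcement Portfolios in General Lotto Games with Monotone Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender can commit resources early, in view of its opponent, or hold them for a randomized deployment at the moment of conflict. The trade-off between the two is known for General Lotto games whose payoffs add across battlefields. We ask which comparisons survive when the defender's loss is an arbitrary monotone function of the set of battlefields it loses. For a fixed attacker budget, we prove that one portfolio of pre-allocated and real-time resources is at least as good as another for every such objective, on any number of battlefields, if and only if it is at least as good in the additive game and has at least as many real-time resources. It follows that additive objectives minimize the effectiveness ratio of real-time to pre-allocated resources, and we identify all other minimizers. We also characterize the comparison on $n$ battlefields when complementarities involve at most $k$ of them and the defender has at least $n$ times the attacker's resources. Lastly, we compute the limiting payoff under majority rule on many battlefields, where the effectiveness ratio tends to twice the additive one.

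## I. Introduction

Fortifications, installed hardware and standing deployments can be studied by an adversary before it acts. Mobile or reconfigurable defenses can be placed unpredictably. A planner who buys both kinds needs to know how they trade off against each other.

Paarporn, Chandan, Alizadeh and Marden [1] studied this trade-off in a two-stage General Lotto game. Player $A$ publicly places $P$ *pre-allocated* resources. Players $A$ and $B$ then simultaneously deploy *real-time* budgets $R_A$ and $R_B$. They solved the game when each battlefield has a fixed value and the values add. In that setting, replacing all of one's real-time resources takes at least twice as many pre-allocated ones.

In many systems the losses do not add. A network fails when a cut is captured, a redundant system fails when every copy is lost, and an election is lost with a majority of the districts. Equilibria are known for only a few such objectives, and the planner may not know the objective when it buys its resources. We therefore ask:

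*When is one portfolio $(P,R_A)$ at least as good as another, whatever is being defended?*

**Our Contributions:** Our main result answers this question for constant-sum games with monotone objectives (Theorem 3.1). A change of portfolio is safe for all objectives exactly when it lowers neither the additive payoff nor the real-time budget. Thus the level curves computed in [1] are sharp bounds for all of these games. The proof converts pre-allocated resources into real-time ones by a random rescaling that does not depend on the objective.

We draw two consequences. At all positive budgets, the effectiveness ratio of any objective is at least the additive ratio, and we characterize equality (Theorem 4.1). Also, no objective requires a larger investment in pre-allocation than the additive one (Theorem 4.2).

We then bound the trade-off from the other side. Suppose that there are $n$ battlefields, that complementarities involve at most $k$ of them, and that $P+R_A\ge nR_B$. Then two test objectives, additive and best-shot, decide whether one portfolio is at least as good as another throughout this class (Theorem 5.1). For these budgets we also obtain the exact payoff of every subadditive objective. Our last result gives the limiting payoff under majority rule as $n\to\infty$ (Theorem 6.1).

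**Related works:** The closest works are [1] and its conference version [2]. They build on the General Lotto game [3] and on Vu and Loiseau's game with favoritism [4]. Partial observation of an opponent's allocation is studied in [5], [6]. These papers treat a single battlefield or additive payoffs.

Non-additive objectives have been studied in one-shot contests. Examples include weakest-link and best-shot networks [7], majority auctions [8], and games with several resource types [9], [10]; see the survey [11]. To our knowledge, pre-allocated and real-time resources have not been compared for general objectives.

Several ideas below are borrowed. Comparing two situations by simulating one inside the other follows Blackwell [12]. Scaling a vector of prices by a uniform random variable is a familiar device for all-pay auctions [13]. Our weakest-link and best-shot strategies use the correlation patterns of [7]. The covering program in Section V appears in work on the cost of stability [14]. The distributions of total spending in Section VI are those of an all-pay contest with nonlinear costs [15].

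## II. Problem formulation

Players $A$ and $B$ contest the battlefields $\mathcal B=\{1,\dots,n\}$. An *objective* is a nondecreasing function $v:2^{\mathcal B}\to[0,1]$ with $v(\varnothing)=0$ and $v(\mathcal B)=1$. If $B$ captures the set $S$, then $B$ receives $v(S)$ and $A$ receives $1-v(S)$.

For $x\in\mathbb R^n_+$, write $x(S)=\sum_{b\in S}x_b$ and $\|x\|=x(\mathcal B)$. We use four examples, named from the viewpoint of $A$:

- *additive:* $v(S)=w(S)$, where $\|w\|=1$;
- *weakest-link:* $v(S)=\mathbb 1\{S\ne\varnothing\}$;
- *$k$-best-shot:* $v(S)=\mathbb 1\{\{1,\dots,k\}\subseteq S\}$;
- *majority:* $v(S)=\mathbb 1\{|S|>n/2\}$, where $n$ is odd.

Let $\mathcal L(R)$ be the set of random vectors $x\in\mathbb R^n_+$ with $\mathbb E\|x\|\le R$. The symbols $U,U_0,U_1,\dots$ denote independent uniform variables on $[0,1]$, and $\mathbf 1$ is the all-ones vector. Player $A$ owns a *portfolio* $(P,R_A)\in\mathbb R_+^2$, and player $B$ owns $R_B>0$. The timing is that of [1].

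– *Stage 1:* Player $A$ publicly chooses $p\in\mathbb R^n_+$ with $\|p\|=P$.

– *Stage 2:* The players independently draw $x\in\mathcal L(R_A)$ and $y\in\mathcal L(R_B)$. Player $B$ captures the set $W(y,p+x)$, where $W(y,z):=\{b:y_b>z_b\}$.

We call $(p,x)$ a *plan* for the portfolio. Its loss against a fixed attack $y$ is $\phi(y):=\mathbb E_x\,v(W(y,p+x))$. The loss and payoff of the portfolio are

$$
L_v(P,R_A,R_B):=\min_{(p,x)}\ \sup_{y\in\mathcal L(R_B)}\mathbb E\,\phi(y),\qquad \pi_v:=1-L_v. \tag{1}
$$

The payoff $\pi_v$ is nondecreasing in $P$ and $R_A$. It is unchanged when all three budgets are multiplied by the same positive number. The following standard facts are proved in Appendix A.

**Lemma 2.1.** *Fix an objective and budgets.*

1. *The minimum in (1) is attained. For each optimal plan there are $u,\mu\ge0$ such that $L_v=u+\mu R_B$ and $\phi(y)\le u+\mu\|y\|$ for all $y\in\mathbb R^n_+$.*
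2. *We have $L_v>0$. If $R_A>0$, then $L_v<1$. If $R_A=0$ and $P\le R_B$, then $L_v=1$.*
3. *If $R_A>0$, every Stage 2 subgame has a Nash equilibrium, so $\pi_v$ is the subgame-perfect equilibrium payoff of $A$.*

When $R_A=0$, we use the security value (1) as the payoff. This agrees with the formulas of [1].

**Definition 2.1.** Fix $R_B$. The portfolio $(P',R_A')$ *dominates* $(P,R_A)$ if $\pi_v(P',R_A',R_B)\ge\pi_v(P,R_A,R_B)$ for every $n$ and every objective $v$ on $n$ battlefields.

To state the known additive solution, define

$$
\kappa(P,R):=P+R+\sqrt{R(R+2P)}.
$$

Every nonzero pair $(P,R)\in\mathbb R_+^2$ can be written uniquely as

$$
P=K(1-\rho),\qquad R=K\rho^2/2,\qquad K>0,\ \rho\in[0,1], \tag{2}
$$

and substitution gives $K=\kappa(P,R)$.

**Lemma 2.2** (Restated from [1, Theorem 3.1 and Lemma 4.1]). *Every additive objective with positive weights has the payoff*

$$
\pi_{\rm add}(P,R_A,R_B)=
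\begin{cases}
1-\dfrac{R_B}{\kappa(P,R_A)}, & \text{if } 2R_B\le \kappa(P,R_A)+P,\\[2mm]
\dfrac{R_A}{2(R_B-P)}, & \text{otherwise.}
\end{cases} \tag{3}
$$

*For $\Pi\in(0,1)$, put $K=R_B/(1-\Pi)$ and $P_0=(2R_B-K)^+$. The level curve $\pi_{\rm add}=\Pi$ is the graph of a continuous, strictly decreasing function of $P\in[0,K]$. It consists of the arc $\kappa(P,R_A)=K$ over $[P_0,K]$ and, if $P_0>0$, the segment $R_A=2\Pi(R_B-P)$ over $[0,P_0]$.*

We write $L_{\rm add}=1-\pi_{\rm add}$.

## III. Dominance characterization

### A. Main result

**Theorem 3.1.** *Fix $R_B>0$. The portfolio $(P',R_A')$ dominates $(P,R_A)$ if and only if*

$$
R_A'\ge R_A\qquad\text{and}\qquad \pi_{\rm add}(P',R_A',R_B)\ge\pi_{\rm add}(P,R_A,R_B). \tag{4}
$$

For example, let $R_B\le4$ and consider the portfolio $(4,1)$, for which $\kappa=8$. The purely real-time portfolio $(0,4)$ does at least as well for every objective, and no smaller purely real-time portfolio does. Exchanging pre-allocated resources at the rate of two for one would give only $(0,3)$. So the factor of two in [1] does not by itself govern mixed portfolios.

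**Proof approach and outline:** We do not compute $\pi_v$. Given a plan $(p,x)$, we construct a new plan $(p',x')$. We then translate each attack $y\in\mathcal L(R_B)$ into an attack $\tilde y\in\mathcal L(R_B)$, independent of $x$, such that

$$
W(\tilde y,p+x)\ \text{ has the same distribution as }\ W(y,p'+x'). \tag{5}
$$

Any outcome distribution that $B$ can produce against the new plan was then available against the old one. Hence the new plan is at least as good for every objective.

**Part 1:** We establish (5) along the arc of an additive level curve.

**Part 2:** We establish (5) along its segment.

**Part 3:** We combine the two moves and prove that (4) is necessary.

### B. Proof of Theorem 3.1

**Part 1:** The new plan rescales $p$ and $x$ in opposite directions, using one random variable for all battlefields.

**Lemma 3.1.** *Let $K>0$ and $0\le\rho<\rho'\le1$. For every $R_B>0$, the portfolio $(K(1-\rho'),K\rho'^2/2)$ dominates $(K(1-\rho),K\rho^2/2)$.*

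*Proof.* Put $a=1-\rho$ and $a'=1-\rho'$. Let $(p,x)$ be a plan for $(Ka,K\rho^2/2)$. Independently of $x$ and $y$, draw $T\in[a',1)$ with

$$
G(t):=\mathbb P(T>t)=\Big(1-\frac{a'}{a}\Big)\Big(\frac{1-t}{1-a'}\Big)^{1/a},\qquad a'\le t\le1.
$$

Thus $T$ has mass $a'/a$ at $a'$, and density $G(t)/(a(1-t))$ on $(a',1)$.

Suppose first that $\rho>0$. Define

$$
z'=\frac Ta\,p+\frac{1-T}{\rho}\,x,\qquad p'=\frac{a'}a\,p,\qquad x'=z'-p'\ge0. \tag{6}
$$

*The new plan is feasible.* We have $\|p'\|=Ka'$ and

$$
\mathbb E(1-T)=\rho'-\int_{a'}^1G(t)\,dt=\frac{\rho'(1+a')}{1+a}.
$$

Since $1-\rho/2=(1+a)/2$, it follows that

$$
\mathbb E\|z'\|\le K\Big(\mathbb ET+\frac\rho2\,\mathbb E(1-T)\Big)
=K\Big(1-\frac{\rho'(1+a')}2\Big)=Ka'+\frac{K\rho'^2}2 .
$$

Hence $\mathbb E\|x'\|\le K\rho'^2/2$.

*The translated attack captures the same set.* Define

$$
\tilde y_b=\Big[p_b+\frac{\rho}{1-T}\Big(y_b-\frac Tap_b\Big)\Big]\cdot\mathbb 1\Big\{y_b>\frac Tap_b\Big\}.
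$$

Then $\tilde y_b>p_b+x_b$ if and only if $y_b>z'_b$. Indeed, both inequalities fail when the indicator is zero, and otherwise one is a rearrangement of the other. The vector $\tilde y$ depends only on $y$, $p$ and $T$. Player $B$ can therefore generate it by drawing $T$ itself, and (5) holds.

*The translated attack costs no more.* Integrating the density gives

$$
\mathbb E\,\frac{\mathbb 1\{T>t\}}{1-T}=\frac{G(t)}{\rho(1-t)},\qquad a'\le t<1. \tag{7}
$$

Adding the contribution of the atom gives

$$
\mathbb E\,\frac1{1-T}=\frac{a'/a}{1-a'}+\frac{1-a'/a}{\rho(1-a')}=\frac1\rho. \tag{8}
$$

Fix $y$. If $p_b=0$, then (8) gives $\mathbb E\tilde y_b=y_b$. If $p_b>0$, write $y_b=tp_b/a$. Then $\mathbb E\tilde y_b=H(t)\,p_b/a$, where

$$
H(t)=\mathbb E\Big[\Big(1-\rho\,\frac{1-t}{1-T}\Big)\mathbb 1\{T<t\}\Big].
$$

For $t\le a'$ we have $H(t)=0$. For $t\ge1$, equation (8) gives $H(t)=t$. For $a'<t<1$, equations (7) and (8) give

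$$
H(t)=1-G(t)-\rho(1-t)\Big(\frac1\rho-\frac{G(t)}{\rho(1-t)}\Big)=t.
$$

So $\mathbb E\tilde y_b\le y_b$ in every case.

Finally, suppose that $\rho=0$. Then $x=0$, and $T$ has the distribution of $\max\{a',U\}$. Take $z'=Tp$ in (6), and let $\tilde y_b=p_b\mathbb 1\{y_b>Tp_b\}$. The feasibility calculation is unchanged and (5) holds. Moreover $\mathbb E\tilde y_b\le y_b$, because $\mathbb P(T<t)\le t$. ∎

**Part 2:** Along the segment, a deterministic change of variables is enough.

**Lemma 3.2.** *Let $0\le P'<P<R_B$ and $\sigma=(R_B-P')/(R_B-P)$. Then $(P',\sigma R_A)$ dominates $(P,R_A)$.*

*Proof.* Take $p'=(P'/P)p$, $x'=\sigma x$ and $\tilde y=p+(y-p')/\sigma$. Since $\sigma>1$ and $p'\le p$, we have $\tilde y\ge0$. The inequalities $\tilde y_b>p_b+x_b$ and $y_b>p'_b+x'_b$ are equivalent. Also $\mathbb E\|\tilde y\|\le P+(R_B-P')/\sigma=R_B$. ∎

**Part 3:** We can now prove both implications.

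*Proof of Theorem 3.1.* Assume (4), and let $\Pi=\pi_{\rm add}(P,R_A,R_B)$. If $\Pi=0$, then $R_A=0$ and $P\le R_B$. In that case $\pi_v(P,R_A,R_B)=0$ for all $v$, and there is nothing to prove.

Otherwise, follow the level curve from $(P,R_A)$ in the direction of decreasing $P$. Stop when the real-time budget reaches $R_A'$ or the pre-allocated budget reaches zero, and call this point $(P'',R_A'')$. It dominates $(P,R_A)$ by Lemmas 3.1 and 3.2, the latter of which applies because $P_0<R_B$.

By construction $R_A''\le R_A'$. If $P''>P'$, then $R_A''=R_A'$, and $(P',R_A')$ lies strictly below the level curve, contrary to (4). Thus $P''\le P'$, and monotonicity proves dominance.

Conversely, assume dominance. The additive objective gives the second condition in (4). For the first, let $v$ be the weakest-link objective, with $nR_B>\max\{P,R_A\}$. We claim that

$$
\frac{R_A}{2nR_B}\le\pi_v(P,R_A,R_B)\le\frac{R_A}{2(nR_B-P)}. \tag{9}
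$$

For the lower bound, $A$ plays $x=2R_BU\mathbf 1$ with probability $R_A/(nR_B)$, and zero otherwise. In the first event it holds every battlefield with probability at least $1-\mathbb E\|y\|/(2R_B)\ge1/2$.

For the upper bound, put $\ell=2(R_B-P/n)$. Player $B$ chooses one battlefield $b$ uniformly and places $p_b+\ell U$ there. This costs $R_B$ in expectation, and fails with probability at most $\mathbb E\|x\|/(n\ell)$.

By (9), $2nR_B\,\pi_v(P,R_A,R_B)\to R_A$ as $n\to\infty$. Applying this to both portfolios gives $R_A'\ge R_A$. ∎

## IV. Consequences for the two resource types

### A. The effectiveness ratio

Let $R_A,R_B>0$. Following [1], define

$$
E_v(R_A,R_B):=\frac{P_v^{\rm eq}}{R_A},\qquad\text{where }\ L_v(P_v^{\rm eq},0,R_B)=L_v(0,R_A,R_B).
$$

To see that $P_v^{\rm eq}$ exists and is unique, write $L_v(P,0,R_B)=g(R_B/P)$ with $g(q)=L_v(1,0,q)$. The function $g$ is a minimum of nondecreasing concave functions, and it equals one for $q\ge1$. A uniform pre-allocation shows that $g(q)\le nq$. Hence $g$ increases continuously and strictly from zero until it reaches one. By Lemma 2.1, $L_v(0,R_A,R_B)$ lies in $(0,1)$.

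For additive objectives, [1, Theorem 4.1] gives

$$
E_{\rm add}(R_A,R_B)=\begin{cases}2,&R_A\ge R_B,\\[1mm] \dfrac{2R_B^2}{R_A(2R_B-R_A)},&R_A<R_B.\end{cases}
$$

For a general objective, put $w_b=v(\{b\})$. Call a set $S$ *additive* if $v(S')=w(S')$ for every $S'\subseteq S$.

**Theorem 4.1.** *For every objective $v$ and all $R_A,R_B>0$,*

$$
E_v(R_A,R_B)\ge E_{\rm add}(R_A,R_B)\ge2 .
$$

*The first inequality is an equality if and only if both of the following hold:*

1. *$v(S)\le w(S)$ for every $S\subseteq\mathcal B$.*
2. *There is a random additive set $\Sigma$ such that $\mathbb P(b\in\Sigma)=\min\{1,R_B/R_A\}$ for every $b$ with $w_b>0$.*

Thus a single set worth more than the sum of its members makes the inequality strict at all budgets. When $R_A\le R_B$, only additive objectives give equality. For the weakest-link objective with $n\ge2$, equality holds exactly when $R_A\ge nR_B$.

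*Proof.* Let $P=R_AE_{\rm add}$. The portfolios $(P,0)$ and $(0,R_A)$ have the same additive payoff, so Theorem 3.1 gives

$$
L_v(0,R_A,R_B)\le L_v(P,0,R_B). \tag{10}
$$

By the properties of $g$, we get $P^{\rm eq}_v\ge P$, with equality exactly when (10) is an equality. Appendix B shows that this is equivalent to conditions 1 and 2. ∎

### B. Optimal investment

Suppose that $A$ chooses its portfolio subject to $R_A+c_AP\le M_A$, where $c_A,M_A>0$. By [1, Theorem 4.2], an optimal choice for additive objectives is $(P^*,M_A-c_AP^*)$, where

$$
P^*=\begin{cases}\dfrac{2(1-c_A)}{2-c_A}\cdot\dfrac{M_A}{c_A},&c_A<\min\{1,M_A/R_B\},\\[2mm]0,&\text{otherwise.}\end{cases}
$$

**Theorem 4.2.** *For every objective, some optimal investment has $P\le P^*$. In particular, if $c_A\ge\min\{1,M_A/R_B\}$, then buying only real-time resources is optimal for every objective.*

*Proof.* An optimum exists by the compactness argument of Appendix A, applied to the plans with $\mathbb E\|x\|+c_A\|p\|\le M_A$. A feasible portfolio with $P>P^*$ has fewer real-time resources than the additive optimum, and its additive payoff is no larger. By Theorem 3.1, the additive optimum dominates it. ∎

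## V. Bounded complementarities

The preceding results limit how useful pre-allocation can be. We now bound its usefulness from below when $A$ has a sufficient budget advantage.

**Definition 5.1.** An objective has *order at most $k$* if every set $S$ contains disjoint subsets $S_1,\dots,S_j$, each of size at most $k$, with $v(S)\le\sum_iv(S_i)$.

Every objective has order at most $n$, and subadditive objectives have order one. A $\{0,1\}$-valued objective has order at most $k$ if its minimal successful attacks have size at most $k$.

Call $d\in\mathbb R^n_+$ a *cover* if $d(S)\ge v(S)$ for all $S$. Let $\tau_v$ be the least value of $\|d\|$ over all covers.

**Theorem 5.1.** *Fix $1\le k\le n$, and consider only portfolios whose two budgets sum to at least $nR_B$.*

1. *Every objective of order at most $k$ on $n$ battlefields satisfies*
$$
\frac{\tau_vR_B}{\kappa(P,kR_A)}\le L_v(P,R_A,R_B)\le\frac{\tau_vR_B}{\kappa(P,R_A)}. \tag{11}
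$$
*Additive objectives attain the upper bound, and the $k$-best-shot objective attains the lower bound.*
2. *The portfolio $(P',R_A')$ is at least as good as $(P,R_A)$ for all these objectives if and only if*
$$
\kappa(P',R_A')\ge\kappa(P,R_A)\qquad\text{and}\qquad\kappa(P',kR_A')\ge\kappa(P,kR_A). \tag{12}
$$

For $k=1$ the bounds coincide, and $\tau_v=\sum_bv(\{b\})$. This gives the exact payoff of every subadditive objective when $P+R_A\ge nR_B$.

### A. Supporting lemmas

Say that a plan has *strength* $K>0$ if $\phi(y)\le\|y\|/K$ for all $y$. Such a plan loses at most $R_B/K$.

**Lemma 5.1.** *If $P+R_A\ge nR_B$, then some plan for $(P,R_A)$ has strength $K=R_B/L_v(P,R_A,R_B)$.*

*Proof.* Take an optimal plan and the numbers $u,\mu$ of Lemma 2.1. Put $\gamma=\mu K\in[0,1]$, and define

$$
p'=\gamma p+(1-\gamma)\frac Pn\mathbf 1,\qquad x'=\gamma x+(1-\gamma)\frac{R_A}n\mathbf 1 .
$$

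Then $p'+x'=\gamma(p+x)+\delta\mathbf 1$, where $\delta\ge(1-\gamma)R_B=uK$. Let $\phi'$ be the loss function of this plan.

An attack $y\le\delta\mathbf 1$ captures nothing. For any other attack, $\|(y-\delta\mathbf 1)^+\|\le\|y\|-\delta$. If $\gamma>0$, this gives

$$
\phi'(y)=\phi\big((y-\delta\mathbf 1)^+/\gamma\big)\le u+\frac{\|y\|-\delta}K\le\frac{\|y\|}K .
$$

If $\gamma=0$, then $u\ge\sup\phi=1$, so $\phi'(y)\le u\le\delta/K\le\|y\|/K$. ∎

The next construction converts real-time resources into pre-allocated ones.

**Lemma 5.2.** *Let $(p,x)$ have strength $K$, let $d$ be a cover, and let $\gamma\in[0,1]$. Let $\xi$ be an independent Bernoulli variable with mean $\gamma$. Then the plan*

$$
p'=(1-\gamma)Kd+\gamma p,\qquad x'=\gamma\xi x
$$

*also has strength $K$.*

*Proof.* Fix $y$. Put $e=(y-(1-\gamma)Kd)^+$ and $S=\{b:e_b>0\}$. If $\xi=0$, the captured set lies in $S$. If $\xi=1$, it is $W(e/\gamma,p+x)$. The expected loss is therefore at most $(1-\gamma)d(S)+\|e\|/K=y(S)/K$. ∎

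### B. Proof of Theorem 5.1

*Upper bound.* Let $d$ be a minimum cover, and write $(P,R_A)$ as in (2). Player $A$ can afford the total allocation $\max\{1-\rho,U\}\,Kd/\tau_v$. Against it,

$$
\phi(y)\le\sum_bd_b\,\mathbb P(b\text{ is captured})\le\tau_v\|y\|/K .
$$

*Lower bound.* Take a plan of strength $K=R_B/L_v$ from Lemma 5.1, and put $\bar x=\mathbb Ex$. Fix $\theta\in(0,1]$ and a set $S$ with $|S|\le k$ and $v(S)>0$.

Let $B$ place $p_b+\ell U$ on every $b\in S$, where $\ell=\theta Kv(S)/k$. By the union bound, it captures $S$ with probability at least $1-\bar x(S)/\ell$. The definition of strength gives

$$
v(S)-\frac{k\bar x(S)}{\theta K}\le\frac{p(S)}K+\frac{\theta v(S)}2 .
$$

Thus the vector $(p+k\bar x/\theta)/(K(1-\theta/2))$ satisfies the cover inequality on all sets of size at most $k$. By Definition 5.1 it is a cover, so

$$
K\tau_v\le\frac{P+kR_A/\theta}{1-\theta/2}.
$$

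Choose $\theta$ to be the parameter $\rho$ of $(P,kR_A)$ in (2), or let $\theta\downarrow0$ if $R_A=0$. This yields

$$
K\tau_v\le\kappa(P,kR_A), \tag{13}
$$

which is the lower bound.

*Sharpness.* Additive objectives have order one, so (11) with $k=1$ shows that they attain the upper bound.

The $k$-best-shot objective has $\tau_v=1$. Write $(P,kR_A)$ as in (2). Player $A$ pre-allocates $P/k$ to each of the first $k$ battlefields. It then chooses one of them uniformly and raises its total to $\max\{1-\rho,U\}K/k$, at expected cost $K\rho^2/(2k)=R_A$. Player $B$ must capture that battlefield, and does so with probability at most $\|y\|/K$. So the lower bound is attained.

*Comparison of portfolios.* The two extremal objectives show that (12) is necessary. Now assume (12).

Suppose first that $R_A'\ge R_A$. Since $\kappa(P,R_A)+P\ge2(P+R_A)\ge2R_B$, and likewise for $(P',R_A')$, both portfolios fall in the first case of (3). Theorem 3.1 then applies.

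Suppose instead that $R_A'<R_A$. Put $\gamma=\sqrt{R_A'/R_A}$ and $K_k=\kappa(P,kR_A)$. Apply Lemma 5.2 to a minimum cover and a plan of strength $K=R_B/L_v(P,R_A,R_B)$. The new plan uses at most $\gamma^2R_A=R_A'$ real-time resources. By (13), it pre-allocates at most

$$
P'':=(1-\gamma)K_k+\gamma P .
$$

If $(P,kR_A)$ has parameters $(K_k,\rho)$ in (2), then $(P'',kR_A')$ has parameters $(K_k,\gamma\rho)$. The second inequality in (12) therefore gives $P''\le P'$. Hence $L_v(P',R_A',R_B)\le R_B/K$, as required. ∎

**Corollary 5.1.** *Let $v$ have order at most $k$ on $n\ge k$ battlefields.*

1. *If $R_A\ge nR_B$, then $2\le E_v\le2k$. Both bounds are attained in this class.*
2. *If $M_A\ge nR_B$ and $c_A<1/k$, then some optimal investment satisfies*
$$
\frac{2(1-kc_A)}{2-kc_A}\le\frac{c_AP}{M_A}\le\frac{2(1-c_A)}{2-c_A}.
$$

*Proof.* By (11), $L_v(2kR_A,0,R_B)=\tau_vR_B/(2kR_A)\le L_v(0,R_A,R_B)$, with equality for the $k$-best-shot objective. Together with Theorem 4.1, this proves the first item.

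For the second, every portfolio on the budget line has $P+R_A\ge nR_B$. Theorem 4.2 provides an optimum on this line that satisfies the upper bound.

Writing $(P,kR_A)$ as in (2) turns the budget line into $K(kc_A(1-\rho)+\rho^2/2)=kM_A$. So $\kappa(P,kR_A)$ is largest at $\rho=kc_A$, where $c_AP/M_A$ equals the stated lower bound. The case $R_A'<R_A$ above used only the second inequality in (12). It shows that this portfolio is at least as good as every portfolio on the line with smaller $P$. ∎

## VI. Majority objectives

Majority rule has order $(n+1)/2$, so the bounds of Section V move apart as $n$ grows. Its limiting payoff can still be found exactly.

Fix $P\ge0$ and $R_A,R_B>0$. For $t>0$, let $\psi(t)=((t-P)^+)^2/(2t)$, so that $\kappa(P,\psi(t))=t$ when $t\ge P$. For $K>P$, define

$$
I(K)=\int_0^K\psi(t)\,dt=\frac{K^2-P^2}4-P(K-P)+\frac{P^2}2\ln\frac KP,\qquad m(K)=K-\frac{I(K)}{\psi(K)} .
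$$

The logarithmic term is zero when $P=0$.

Since $\psi$ increases strictly to infinity beyond $P$, there is a unique $K_A>P$ with $I(K_A)/K_A=R_A$. Also $m'=I\psi'/\psi^2>0$, and $m(K)\ge(K+P)/2$ by convexity of $\psi$. Hence, if $2R_B>m(K_A)$, there is a unique $K_B>K_A$ with $m(K_B)=2R_B$.

**Theorem 6.1.** *Let $v_n$ be the majority objective, and fix $P\ge0$ and $R_A,R_B>0$. As $n\to\infty$ through odd values,*

$$
\pi_{v_n}(P,R_A,R_B)\longrightarrow
\begin{cases}1-2R_B/K_A,&\text{if }2R_B\le m(K_A),\\ R_A/\psi(K_B),&\text{otherwise.}\end{cases} \tag{14}
$$

*Moreover, $E_{v_n}(R_A,R_B)\to2E_{\rm add}(R_A,R_B)$. In particular, the ratio tends to $4$ when $R_A\ge R_B$.*

The proof is in Appendix C. Each player first randomizes its overall spending, and then plays an additive strategy independently across the battlefields.

## VII. Conclusion

We determined when one portfolio of pre-allocated and real-time resources is at least as good as another for every monotone objective. The additive game has the smallest effectiveness ratio, and its optimal pre-allocation is a ceiling for all other objectives. For objectives of order at most $k$ and budgets with $P+R_A\ge nR_B$, the $k$-best-shot game is the opposite extreme. We have not characterized the comparison for a fixed number of battlefields below this budget threshold, and our majority formula is a limit only.

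## Appendix

### A. Proof of Lemma 2.1

1) Viewed as a set of distributions, $\mathcal L(R)$ is convex, tight and weakly closed. It is therefore compact. Since $v$ is monotone, $v(W(y,p+x))$ is bounded and lower semicontinuous in $(p,x,y)$. So the supremum in (1) is lower semicontinuous in the plan. Its minimum is attained, both over all plans and for each fixed $p$.

For an optimal plan, the function $h(r)=\sup_{y\in\mathcal L(r)}\mathbb E\phi(y)$ is nondecreasing, and $h(0)=0$. It is concave because attacks can be mixed. A supporting line $u+\mu r$ at $r=R_B$ has the stated properties.

2) With some positive probability, $B$ can afford to place $3(P+R_A)+1$ on every battlefield. Markov's inequality then gives $L_v>0$. If $R_A>0$, the same argument for $A$ gives $L_v<1$. If $R_A=0$ and $P\le R_B$, then $B$ can play $p+\epsilon\mathbf 1$ with a probability that tends to one as $\epsilon\downarrow0$.

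3) We use the following case of Fan's theorem [16]. If $X$ is convex, $Y$ is compact and convex, and $f$ is affine in each argument and upper semicontinuous on $Y$, then $\max_Y\inf_Xf=\inf_X\max_Yf$.

Fix $p$, and let $L(p)$ be the minimum over $x$ of the supremum in (1). Awarding ties to $B$ makes its payoff upper semicontinuous and no smaller. By Fan's theorem, some $y^*\in\mathcal L(R_B)$ guarantees at least $L(p)$ under that rule.

Given $x\in\mathcal L(R_A)$, player $A$ can play $x+\epsilon\mathbf 1$ with probability $R_A/(R_A+n\epsilon)$, and zero otherwise. Since $y_b^*\ge p_b+x_b+\epsilon$ implies $y^*_b>p_b+x_b$, we obtain

$$
L(p)\le\mathbb E\,v(W(y^*,p+x))+\frac{n\epsilon}{R_A+n\epsilon}.
$$

Letting $\epsilon\downarrow0$ shows that $y^*$ guarantees $L(p)$ under the original rule. Together with a minimizing strategy of $A$, it forms an equilibrium. ∎

### B. The equality case of Theorem 4.1

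Let $P=R_AE_{\rm add}$, and put

$$
\ell=2\max\{R_A,R_B\},\qquad r=2R_B/\ell,\qquad s=2R_A/\ell .
$$

Then $r=\min\{1,R_B/R_A\}$ and $(1-r)(1-s)=0$. By (3),

$$
\frac{R_B}P=L_{\rm add}(0,R_A,R_B)=r\Big(1-\frac s2\Big)=1-s+\frac{sr}2. \tag{15}
$$

**Sufficiency.** Assume conditions 1 and 2, and let $\omega=\|w\|\ge1$. By condition 1, the pre-allocation $Pw/\omega$ gives $L_v(P,0,R_B)\le\omega R_B/P$.

Against the portfolio $(0,R_A)$, let $B$ play $y_b=\ell U(w_b/\omega)\mathbb 1\{b\in\Sigma\}$, with $U$ independent of $\Sigma$. The expected cost is $r\ell/2=R_B$. The captured set lies in the additive set $\Sigma$, so the payoff of $B$ is at least

$$
\sum_{b:\,w_b>0}w_b\,r\Big(1-\frac{\omega\,\mathbb Ex_b}{\ell w_b}\Big)\ge\omega r\Big(1-\frac s2\Big)=\frac{\omega R_B}P .
$$

Hence (10) is an equality.

**Necessity.** Suppose that both sides of (10) equal $L$. By Lemma 2.1, $L<1$. Take an optimal pre-allocation $p$ for $(P,0)$, with the numbers $u,\mu$ of that lemma. Attacking a set $S$ just above $p$ shows that

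$$
v(S)\le u+\mu p(S)\quad\text{for all }S,\qquad\text{while}\qquad L=u+\mu R_B. \tag{16}
$$

Here $\mu>0$, since otherwise $L=u\ge v(\mathcal B)=1$. Call $S$ *tight* if it gives equality in (16).

Put $q=p/P$. Let $y$ be an equilibrium strategy of $B$ against $(0,R_A)$. For every $x\in\mathcal L(R_A)$,

$$
u+\mu R_B\le\mathbb E\,v(W(y,x))\le u+\mu P\,\mathbb E\,q(W(y,x)). \tag{17}
$$

Define $x^*\in\mathcal L(R_A)$ with independent coordinates as follows. Each $x_b^*$ is uniform on $[0,\ell q_b]$ with probability $s$, and zero otherwise. By (15),

$$
\mathbb E\,q(W(y,x^*))\le1-s+\frac s\ell\sum_b\mathbb E\min\{y_b,\ell q_b\}\le\frac{R_B}P .
$$

Comparing with (17), all of these inequalities are equalities at $x^*$. It follows that:

- $y\le\ell q$ almost surely, and $\mathbb E\|y\|=R_B$;
- $W(y,x^*)$ is almost surely tight;
- $x^*$ minimizes $\mathbb E\,q(W(y,x))$ over $\mathcal L(R_A)$.

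We next recover the marginals of $y$. The last minimum is a convex, nonincreasing function of the budget, and $R_A>0$. Hence there is a multiplier $\lambda\ge0$ such that each $x^*_b$ almost surely minimizes

$$
f_b(t)=q_b\,\mathbb P(y_b>t)+\lambda t\qquad\text{over }t\ge0 .
$$

Suppose that $q_b>0$. Then $f_b$ equals its minimum almost everywhere on $[0,\ell q_b]$. By right-continuity, it does so everywhere on $[0,\ell q_b)$. An atom of $y_b$ at $\ell q_b$ would make $f_b$ drop below this minimum. So $y_b<\ell q_b$ almost surely, and

$$
\mathbb P(y_b>t)=\lambda\ell\Big(1-\frac t{\ell q_b}\Big),\qquad0\le t\le\ell q_b .
$$

Summing the means gives $\lambda\ell^2/2=R_B$. Therefore $\mathbb P(y_b>0)=\lambda\ell=r$ whenever $q_b>0$.

Let $\Sigma=\{b:y_b>0\}$. Almost surely, $0<y_b<\ell q_b$ for every $b\in\Sigma$. The coordinates of $x^*$ are independent, so given $y$, every subset of $\Sigma$ equals $W(y,x^*)$ with positive probability. Thus, almost surely, all subsets of $\Sigma$ are tight.

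Tightness of the empty set gives $u=0$. Tightness of singletons gives $w_b=\mu p_b$ when $p_b>0$, and (16) gives the same identity when $p_b=0$. Now (16) is condition 1, and $\Sigma$ satisfies condition 2. ∎

### C. Proof of Theorem 6.1

In the first case of (14), put $K=K_A$, $\alpha=1$ and $\beta=2R_B/m(K)$. In the second, put $K=K_B$, $\alpha=R_AK/I(K)$ and $\beta=1$. In both cases $\alpha,\beta\in(0,1]$, and

$$
R_A=\alpha I(K)/K,\qquad2R_B=\beta m(K),\qquad(1-\alpha)(1-\beta)=0 .
$$

These identities give

$$
L^*:=1-\alpha+\frac{2\alpha R_B}K=\beta\Big(1-\frac{R_A}{\psi(K)}\Big).
$$

The limit claimed in (14) is $1-L^*$. Fix $\epsilon\in(0,1/2)$.

**Upper bound on the loss.** Player $A$ pre-allocates uniformly. It sets $t=KU_0$ with probability $\alpha$, and $t=0$ otherwise. It then plays $x_b=(tU_b-P)^+/n$. Given $t>0$, the expected cost is $\psi(t)$. The overall expected cost is therefore $\alpha I(K)/K=R_A$.

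Given $t>0$ and $y$, the battlefields are captured independently, and the expected captured fraction is at most $\|y\|/t$. If $\|y\|\le(1/2-\epsilon)t$, Hoeffding's inequality bounds the probability that $B$ takes a majority by $e^{-2n\epsilon^2}$. Hence

$$
L_{v_n}\le1-\alpha+\frac{\alpha R_B}{(1/2-\epsilon)K}+e^{-2n\epsilon^2}.
$$

Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives $\limsup L_{v_n}\le L^*$.

**Lower bound on the loss.** Fix any pre-allocation $p$. For $t>P$, put $Y_t=(1+\epsilon)t/2$. Lemma 3.1 and (3) give

$$
L_{\rm add}(P,\psi(t),Y_t)\ge L_{\rm add}(0,t/2,Y_t)=\frac12+\eta,\qquad\eta:=\frac{\epsilon}{2(1+\epsilon)} .
$$

Apply Lemma 2.1 to the additive subgame with equal weights and pre-allocation $p$. It provides $y^t\in\mathcal L(Y_t)$ that captures an expected fraction of at least $1/2+\eta$ against every fixed $x$ with $\|x\|\le\psi(t)$.

Both this guarantee and the cost depend only on the marginals of $y^t$. We may therefore take its coordinates to be independent. Against any such $x$, it then wins a majority with probability at least $1-e^{-2n\eta^2}$.

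Player $B$ draws $t'$ with distribution function $\psi(t)/\psi(K)$ on $[P,K]$, so that $\mathbb Et'=m(K)$. It rounds $t'$ up to a multiple $\hat t$ of $\epsilon$, which leaves finitely many possible values. It plays $y^{\hat t}$ with probability

$$
\beta_\epsilon=\frac{\beta\,m(K)}{(1+\epsilon)(m(K)+\epsilon)},
$$

and zero otherwise. The expected cost is at most $\beta m(K)/2=R_B$.

Since $\psi(t')$ is uniform on $[0,\psi(K)]$, we have $\mathbb P(\psi(\hat t)\ge\|x\|)\ge1-R_A/\psi(K)$ for every $x\in\mathcal L(R_A)$. As $p$ was arbitrary,

$$
L_{v_n}\ge\beta_\epsilon\big(1-e^{-2n\eta^2}\big)\Big(1-\frac{R_A}{\psi(K)}\Big).
$$

Thus $\liminf L_{v_n}\ge L^*$, which proves (14).

**The effectiveness ratio.** When $P=0$, we have $\psi(K)=m(K)=K/2$ and $K_A=4R_A$. So (14) reduces to $\pi_{\rm add}(0,R_A,R_B)$.

For $P>0$ and no real-time resources,

$$
L_{v_n}(P,0,R_B)=\min\Big\{1,\frac{2n}{n+1}\cdot\frac{R_B}P\Big\}.
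$$

Indeed, the cheapest majority carries at most $P(n+1)/(2n)$ pre-allocated resources, with equality for the uniform pre-allocation. Therefore

$$
P^{\rm eq}_{v_n}=\frac{2n}{n+1}\cdot\frac{R_B}{L_{v_n}(0,R_A,R_B)}\longrightarrow\frac{2R_B}{L_{\rm add}(0,R_A,R_B)}=2R_AE_{\rm add}.
$$

Dividing by $R_A$ completes the proof. ∎
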